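# The Exact Amplification of Data Heterogeneity by Fluctuating Delays in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Asynchronous Updates with Delayed Gradients (AUDG), the server applies each gradient once, when it arrives. With heterogeneous data, unequal delays leave an error floor. This floor has been analyzed for the running average of the models, although the server delivers the final model. We ask how much worse the final model can be when each client's delay fluctuates within a fixed interval. Suppose that the local losses are $L$-smooth with condition number $\kappa$, and that their minimizers lie within distance $\phi$ of the global one. The floor of the running average is $O(L\phi^2)$. We prove that the worst-case floor of the final model, as the learning rate tends to zero, is $L\phi^2\kappa^{\alpha+o(1)}$. We determine $\alpha$ exactly for every number of clients and every choice of delay intervals. For $N$ clients with delays between $0$ and $\bar\tau$,
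$$\alpha=\frac{(N-1)\bar\tau}{(N-1)\bar\tau+2N}.$$
Thus two clients that never miss two consecutive iterations can already amplify heterogeneity by $\kappa^{1/5-o(1)}$.

**Index Terms**—Asynchronous Federated Learning, data heterogeneity, fluctuating delays, last iterate

## I. Introduction

Edge devices compute and communicate at speeds that change over time. Asynchronous Federated Learning (AFL) accommodates them by letting the server proceed with whichever gradients have arrived. Fast clients then contribute more often than slow ones, and this biases training when the clients hold different data.

Hao et al. [1] study this interaction for two aggregation rules. AUDG uses each gradient once, while Pseudo-synchronous Updates by Reusing Delayed Gradients (PSURDG) reuses it until it is replaced. They measure heterogeneity by the distance $\phi$ between local and global minimizers. Their bound for AUDG contains a persistent term of order $L\phi^2$, multiplied by the expected number of absent clients.

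That bound concerns the running average, but their algorithm ends by broadcasting the final model. When upload rates are constant and the learning rate is small, both approach the minimizer of one reweighted loss. When the rates vary, every instantaneous reweighted minimizer still has error $O(L\phi^2)$, so one might expect the same of the model that pursues them. We show that this expectation is false and determine by how much. The contributions are as follows.

- We define an exponent $\alpha\in(0,1)$ through a quadratic program in the clients' delay bounds. We prove a finite-time bound for the final model whose floor is $O(L\phi^2\kappa^{\alpha})$ as the learning rate tends to zero. Bounded gradients and bounded iterates are not assumed.
- We prove that $\alpha$ cannot be decreased, for any number of clients and any delay intervals. The bad schedule is periodic and fixed in advance, and one exists for every sufficiently small learning rate.
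- We show that the same exponent governs the transient error when all clients share a minimizer. We also show that longer but steadier delays can have a polynomially smaller floor than short fluctuating ones.

## II. Related Work

It is well known that unequal contributions change the objective being minimized [2]. Fraboni et al. [3] allow time-varying aggregation weights and bound time-averaged errors up to a residual. Mishchenko et al. [4] allow arbitrary delays and obtain a stationarity floor under uniformly similar gradients. Mahran et al. [5] correct unequal frequencies with client-specific learning rates. These works do not determine the floor of the final model under fluctuating rates.

The closest final-model bound that we know is due to Cho et al. [6], for biased client selection. Its persistent term is linear in $\kappa$. The same argument, which bounds the distance to the minimizer and then applies smoothness, gives $O(\kappa L\phi^2)$ for AUDG. We know of no earlier bound in this setting with an exponent below one, and no lower bound showing that a power of $\kappa$ must multiply $L\phi^2$.

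For the subgradient method, the last iterate loses a logarithmic factor against the average [7], [8]. Zamani and Glineur [9] analyze it by comparison with a moving average of earlier iterates. Attia et al. [10] apply this technique, with power-law weights, to smooth stochastic gradient descent. They obtain a polynomial factor whose exponent vanishes with the learning rate.

Our upper bound borrows the moving average of [9] and the power-law weights of [10]. The new ingredient is a nonlinear potential on the vector of client losses, which is needed for the exact exponent. Our lower bound starts from a trajectory that makes convexity inequalities tight, in the spirit of performance estimation [11]. It also uses the classical ideas of averaging and separation of time scales [12].

## III. The System Model

### A. AUDG with Fluctuating Delays

There are $N\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and weights $\lambda_i>0$ that sum to one. The global loss is $f=\sum_i\lambda_if_i$. The minimizers of $f$ and $f_i$ are $w^*$ and $w_i^*$.

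**Assumption 1** (Smoothness and Convexity): Each $f_i$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2** (Bounded Data Heterogeneity): $\|w_i^*-w^*\|\le\phi$ for every $i$.

Let $\mathcal I_t$ be the set of clients that upload in iteration $t\ge0$. These clients then receive the new model, and we do not model failed downloads. The delay $\tau_i(t)$ is $0$ if $t=0$ or $i\in\mathcal I_{t-1}$, and is $\tau_i(t-1)+1$ otherwise. The AUDG rule of [1] is
$$w^{t+1}=w^t-\eta\sum_{i\in\mathcal I_t}\lambda_i\nabla f_i\big(w^{t-\tau_i(t)}\big).\tag{1}$$

**Assumption 3** (Bounded Delays): There are integers $0\le\underline\tau_i\le\bar\tau_i$ such that $\tau_i(t)\le\bar\tau_i$ for all $t$, and $\tau_i(t)\ge\underline\tau_i$ whenever $i\in\mathcal I_t$.

Schedules that satisfy Assumption 3 are called *admissible*. We suppose that $\underline\tau_i<\bar\tau_i$ for at least one client.

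**Definition 1** (The Floor of the Final Model):
$$\mathcal E=\limsup_{\eta\to0}\ \sup\ \limsup_{T\to\infty}\,[f(w^T)-f(w^*)].$$
The supremum is over dimensions, losses satisfying Assumptions 1 and 2, initial models and admissible schedules.

### B. The Amplification Exponent and Notations

**Definition 2** (The Amplification Exponent): Let $m_i=\sqrt{(1+\bar\tau_i)/(1+\underline\tau_i)}$. Let $M$ be the matrix with $M_{ii}=1$ and $M_{ij}=m_im_j$ for $i\ne j$. Define
$$\Delta=\max_{\pi\ge0,\ \sum_i\pi_i=1}\pi^\top M\pi,\qquad \alpha=\frac{\Delta-1}{\Delta+1}.\tag{2}$$

Theorems 1 and 2 will show that, for every $\epsilon>0$ and all sufficiently large $\kappa$,
$$L\phi^2\kappa^{\alpha-\epsilon}\le\mathcal E\le C\,L\phi^2\kappa^{\alpha}.\tag{3}$$
Throughout, $c$ and $C$ denote positive constants that depend only on $N$, the weights and the delay bounds.

**Table I: Summary of Notations**

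| Notation | Definition |
|---|---|
| $n$ | A common multiple of all $1+\underline\tau_i$ and $1+\bar\tau_i$ |
| $\omega_i$ | $\lambda_i/\sqrt{(1+\underline\tau_i)(1+\bar\tau_i)}$ |
| $F_i$, $F$ | $\omega_i(f_i-f_i(w_i^*))$, and the vector $(F_1,\dots,F_N)$ |
| $\tilde f$ | $\sum_i\lambda_i(f_i-f_i(w_i^*))$ |
| $\mathcal A$ | The box $\prod_i[1/m_i,m_i]$ |
| $\mathcal C$ | The convex cone $\{a>0: a_j\le M_{ij}a_i\text{ for all }i,j\}$ |
| $\bar M$ | $\max_{i,j}M_{ij}$ |
| $R$ | $\lVert w^0-w^*\rVert$ |

The cone $\mathcal C$ contains $\mathcal A$, the all-ones vector $\mathbf 1$, and every column of $M$. Since $1\le\lambda_i/\omega_i\le n$, we have
$$\sum_iF_i\le\tilde f\le n\sum_iF_i,\qquad \tilde f(w^*)\le \tfrac12L\phi^2,\qquad f-f(w^*)=\tilde f-\tilde f(w^*).\tag{4}$$

## IV. The Upper Bound for the Final Model

### A. The Interpolated Trajectory and the Client Potential

Divide the iterations into blocks of length $n$. Let $x(s)$ be the piecewise linear path with $x(\eta jn)=w^{jn}$ for $j=0,1,\dots$. If client $i$ uploads $n_{ij}$ times in block $j$, set $a_i(s)=\lambda_in_{ij}/(n\omega_i)$ on the corresponding time interval. Assumption 3 gives
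$$\frac n{1+\bar\tau_i}\le n_{ij}\le \frac n{1+\underline\tau_i}.$$
Hence $a(s)\in\mathcal A$ and $\tilde f/n\le a\cdot F\le\tilde f$.

**Lemma 1** (Delays as Varying Weights): Suppose that $\varepsilon_\eta:=512Nn^3(\eta L)^2\le1/2$. For almost every $s$ and every $z$,
$$\langle\dot x,x-z\rangle\le a\cdot F(z)-(1-\varepsilon_\eta)\,a\cdot F(x)-\frac{\mu}{4n}\|x-z\|^2.\tag{5}$$
Moreover, $\tilde f(w^t)\le16\tilde f(x(s))$ whenever $\eta(t-1)\le s\le\eta t$.

*Proof:* A nonnegative $L$-smooth function $p$ satisfies $\|\nabla p\|^2\le2Lp$. Thus $h=\sqrt{\tilde f}$ is $\sqrt{L/2}$-Lipschitz, and $\lambda_i\|\nabla f_i\|\le\sqrt{2L\lambda_i}\,h$. Put $h_t=h(w^t)$ and $\delta_0=2\sqrt N\eta L\le1/(4n)$. We claim that
$$\|w^{t+1}-w^t\|\le\delta_0\sqrt{2/L}\,h_t,\qquad\text{and hence}\qquad|h_{t+1}-h_t|\le\delta_0h_t.$$
If this holds before iteration $t$, then $h_{t-\tau_i(t)}\le(1-\delta_0)^{-n}h_t\le2h_t$. The claim at $t$ follows from (1) and $\sum_i\sqrt{\lambda_i}\le\sqrt N$.

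Fix a block $j$ and a point $x$ of its interpolating segment. For $|t-jn|\le n$ we have $h_t\le2h_{jn}$. All these iterates, and also $x$, therefore lie within $2n\delta_0\sqrt{2/L}\,h_{jn}$ of $w^{jn}$. It follows that $h(x)\ge h_{jn}/2$, which proves the last assertion. It also follows that every point $v$ whose gradient is applied in this block satisfies
$$L\|x-v\|^2\le128n^2\delta_0^2\tilde f(x)\le\varepsilon_\eta\,a\cdot F(x).$$

Smoothness, strong convexity and $\|z-v\|^2\ge\frac12\|z-x\|^2-\|x-v\|^2$ give
$$\langle\nabla f_i(v),z-x\rangle\le f_i(z)-f_i(x)+L\|x-v\|^2-\tfrac\mu4\|x-z\|^2.$$
Multiply by $\lambda_i/n$ and sum over the uploads of the block. The total weight lies in $[1/n,1]$, so (5) follows. ∎

Integrating (5) with $z=w^*$ and applying Jensen's inequality gives the familiar type of bound for the running average $\hat w(T)=\frac1T\sum_{t=1}^Tw^t$:
$$f(\hat w(T))-f(w^*)\le C\Big(\frac{R^2}{\eta T}+L\phi^2\Big).\tag{6}$$
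For the final model, we need to track how the loss is divided among the clients.

**Lemma 2** (The Client Potential): For a positive vector $y$, let
$$Y=\sum_iy_i,\qquad \Psi(y)=2Y-\sqrt{y^\top My/\Delta}.$$
Then $Y\le\Psi(y)\le2Y$. For all $a\in\mathcal C$ and $u\ge0$,
$$\nabla\Psi(y)\cdot u\le\Delta\,\Psi(y)\,\frac{a\cdot u}{a\cdot y}.\tag{7}$$

*Proof:* Put $Z=\sqrt{y^\top My/\Delta}$. By (2), $Z\le Y$, so $Z\le Y\le\Psi\le2Y$. The definition of $\mathcal C$ gives $a\cdot y\le a_i(My)_i$ for each $i$. Using $2-v\le1/v$ for $v>0$, we obtain
$$\partial_i\Psi=2-\frac{(My)_i}{\Delta Z}\le\frac{\Delta Z}{(My)_i}\le\frac{\Delta\Psi\,a_i}{a\cdot y}.$$
Multiply by $u_i$ and sum. ∎

### B. Convergence Analysis of the Final Model

**Theorem 1** (The Upper Bound of the Final Loss): Under Assumptions 1–3, if $\varepsilon_\eta\le1/2$ and $T\ge1/(\eta\mu)$, then
$$f(w^T)-f(w^*)\le C\kappa^{\alpha+\varepsilon_\eta}\Big(L\phi^2+\mu R^2e^{-\eta\mu T/(2n)}\Big).\tag{8}$$

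*Proof:* Inequality (5) with $z=w^*$ and Gronwall's inequality give
$$\|x(s)-w^*\|^2\le R^2e^{-\mu s/(2n)}+2nL\phi^2/\mu.\tag{9}$$

Let $s_1=\eta T$ and $s_0=s_1-1/\mu$. Define $\beta$ by $\beta/(1-\beta)=(1-\varepsilon_\eta)/\Delta$. On $[s_0,s_1]$, consider the system
$$\dot z=\theta(x-z),\qquad\dot y=\theta(F(x)-y),\qquad\dot\sigma=-\rho,$$
where
$$\rho=\frac{a\cdot y}{\Psi(y)},\qquad\theta=\frac{\beta\rho}{\max\{\sigma,1/L\}}.$$
Start from $z=w^*$, $y=F(w^*)+\iota\mathbf 1$ with $\iota>0$, and $\sigma=\sigma_0$.

By Lemma 2, $c\le\rho\le C$. Thus $\theta$ is bounded, $y$ stays positive, and the solution exists on the whole interval and depends continuously on $\sigma_0$. Since $\sigma_0-\sigma(s_1)\in[c/\mu,C/\mu]$, the intermediate value theorem provides $\sigma_0=\Theta(1/\mu)$ with $\sigma(s_1)=1/L$. For this choice, $\theta=\beta\rho/\sigma$ throughout. The point $z$ is a weighted average of $w^*$ and past values of $x$, and $y$ uses the same weights. Jensen's inequality therefore gives $F(z)\le y$.

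Set
$$V=\tfrac12\|x-z\|^2+\frac{\sigma}{1-\beta}\Psi(y).$$
By (5) and (7),
$$\begin{aligned}\dot V\le{}&\rho\Psi-(1-\varepsilon_\eta)\,a\cdot F(x)-\theta\|x-z\|^2\\&-\frac{\rho\Psi}{1-\beta}+\frac{\beta\rho}{1-\beta}\Big(\frac\Delta\rho\,a\cdot F(x)-\Psi\Big).\end{aligned}$$
The terms containing $F(x)$ cancel, and the remaining terms equal $-2\theta V$. Since $\theta=-\beta\dot\sigma/\sigma$, the quantity $V\sigma^{-2\beta}$ does not increase.

At time $s_1$, we use (4) and the Lipschitz bound on $\sqrt{\tilde f}$ to get
$$\tilde f(x)\le2\tilde f(z)+L\|x-z\|^2\le2nLV(s_1)\le2n(L\sigma_0)^{1-2\beta}\,\frac{V(s_0)}{\sigma_0}.$$
Here
$$\frac{V(s_0)}{\sigma_0}\le C\big(\mu\|x(s_0)-w^*\|^2+L\phi^2+\iota\big),\qquad1-2\beta=\frac{\Delta-1+\varepsilon_\eta}{\Delta+1-\varepsilon_\eta}\le\alpha+\varepsilon_\eta.$$
Let $\iota\to0$, and apply (9) and the last assertion of Lemma 1. ∎

Using the total loss $Y$ in place of $\Psi$ would give the strictly larger exponent $(\bar M-1)/(\bar M+1)$. The next section shows that the exponent obtained from $\Psi$ is optimal.

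## V. The Matching Lower Bound

We first build an amplifier that raises the loss by a large factor for a short time. We then connect scaled copies, so that the loss produced by one copy acts as heterogeneity for the next.

### A. The Construction of an Amplifier

It is enough to work with the flow
$$\dot w=-\sum_ia_i(s)\nabla F_i(w).\tag{10}$$

**Lemma 3** (From Flows to Schedules): Let $a:[0,S]\to\mathcal C$ be piecewise continuous, with entries in $[1/2,\bar M]$. For each small $\eta$ there is an admissible schedule of $\Theta(S/\eta)$ iterations, ending with an upload by every client, whose final model tends to $w(S)$ as $\eta\to0$. The convergence is uniform for $w^0=w(0)$ in a bounded set.

*Proof:* If $a\in\mathcal C$, then $a/\max_i(a_i/m_i)\in\mathcal A$. After a change of time we may therefore assume that $a(s)\in\mathcal A$.

In each block, let client $i$ upload either every $1+\underline\tau_i$ iterations or every $1+\bar\tau_i$ iterations. Its block weight $a_i^\eta$ is then $m_i$ or $1/m_i$, and all clients upload at the end of the block. Choose the fast option exactly when $\int_0^s(a_i^\eta-a_i)\le0$ at the start of the block. This keeps the integral $O(\eta)$.

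Integration by parts now gives $\int_0^s(a_i^\eta-a_i)\nabla F_i(w)=O(\eta)$ along (10). On bounded sets, one block of (1) changes the model by $-\eta n\sum_ia_i^\eta\nabla F_i+O(\eta^2)$. Gronwall's inequality bounds the total error by $O(\eta)$. ∎

Fix $\delta\in(0,1/2)$, which will later tend to zero. Define
$$M'=(1-\delta)M+\delta\mathbf 1\mathbf 1^\top,\qquad D=(1-\delta)\Delta+\delta,$$
$$\gamma=\frac{D-1}{D+1},\qquad U(s)=(1-s)^{-\gamma}.$$

**Lemma 4** (The Extremal Curve): There is a continuous curve $B:[0,1)\to L^2(0,\infty)$ with
$$\langle B(s),B(s')\rangle=(1-s)\big(DU(s')-U(s)\big)\qquad(s'\le s).\tag{11}$$
For every $\bar s<1$ and $\iota>0$, there is a $C^1$ curve $P$ on $[0,\bar s]$ with $\|P-B\|\le\iota$ and
$$\langle\dot P(s),P(s)-P(s')\rangle\le\begin{cases}DU(s')-U(s)+\iota,&s'\le s,\\ \iota,&s'\ge s.\end{cases}\tag{12}$$

*Proof:* With $\sigma=1-s$, set
$$B(s)(v)=\sqrt{\gamma(1-\gamma)}\;v^{-\gamma/2}\Big(\mathbf 1_{v<\sigma}-\frac{D\sigma}{v}\mathbf 1_{v>\sigma}\Big).$$
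For $\sigma\le\sigma'$, the inner product is $\gamma(1-\gamma)$ times
$$\frac{\sigma^{1-\gamma}}{1-\gamma}-\frac D\gamma\big(\sigma^{1-\gamma}-\sigma\sigma'^{-\gamma}\big)+\frac{D^2}{1+\gamma}\sigma\sigma'^{-\gamma}.$$
Substituting $D=(1+\gamma)/(1-\gamma)$ gives (11).

By (11), the function $\psi(s,s')=\frac12\|B(s)-B(s')\|^2$ is locally Lipschitz, and
$$\partial_1\psi(s,s')=\begin{cases}DU(s')-U(s),&s>s',\\-\gamma U(s)\big(1+D\frac{1-s'}{1-s}\big),&s<s'.\end{cases}\tag{13}$$
In particular, $\partial_1\psi\le DU(s')-U(s)$ in both cases. On compact sets we also have
$$\partial_1\psi=(D-1)U(s)\operatorname{sgn}(s-s')+O(|s-s'|).\tag{14}$$

Let $X$ and $X'$ be independent and uniform on $[0,\epsilon]$, and put $P(s)=\mathbb E\,B(s+X)$. This curve is $C^1$ and tends uniformly to $B$ as $\epsilon\to0$. The variance identity reads
$$\begin{aligned}\tfrac12\|P(s)-P(s')\|^2={}&\mathbb E\psi(s+X,s'+X')\\&-\tfrac12\mathbb E\psi(s+X,s+X')-\tfrac12\mathbb E\psi(s'+X,s'+X').\end{aligned}$$
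Differentiating in $s$ shows that the left side of (12) equals
$$\mathbb E\,\partial_1\psi(s+X,s'+X')-\mathbb E\,\partial_1\psi(s+X,s+X').$$

The second expectation is $O(\epsilon)$, by (14) and symmetry. The first is always at most $DU(s')-U(s)+O(\epsilon)$. It is negative when $s'\ge s+\epsilon$. When $s\le s'\le s+\epsilon$, it is at most $O(\epsilon)$ by (14), because the expected sign is nonpositive. Taking $\epsilon$ small proves (12). ∎

The amplifier places a small cluster of points near each of many locations on this curve. Each point of a cluster charges the same loss to a different client, and the schedule slows the clients in turn. In a tight cluster, the model follows the slow client and pays weight $1$. In a wide cluster, it cannot keep up and pays the average weight $D$. The clusters get tighter along the curve, so faster switching drives the model toward later clusters, whose true loss is higher.

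**Lemma 5** (The Amplifier): For every sufficiently large $r$, there exist nonnegative smooth convex functions $q_1,\dots,q_N$ on a Euclidean space, a compact set $\mathcal X\ni0$, numbers $\nu_0\in(0,1]$ and $1\le S\le1+\frac2\gamma\log r$, and a piecewise constant probability vector $\pi(s)$ on $[0,S]$, with the following properties. Write $q=\sum_iq_i$, and consider any flow
$$\dot\xi=-\sum_ib_i(s)\nabla q_i(\xi)-\nu(s)\xi,\qquad0\le b_i\le2\bar M,\quad0\le\nu\le\nu_0.\tag{15}$$

(a) The origin minimizes $\sum_i(\lambda_i/\omega_i)q_i$, and $q(0)\le2nN$.

(b) The set $\mathcal X$ is invariant under (15).

(c) If $\xi(0)\in\mathcal X$ and $b=M'\pi$ on $[0,S]$, then $q(\xi(s))\ge r^\gamma/4$ for $S\le s\le S+1/(64\bar Mr)$.

*Proof:* Let $\pi^*$ attain (2), and let $\mathcal S$ be its support. The optimality conditions give $(M\pi^*)_i=\Delta$, and hence $(M'\pi^*)_i=D$, for $i\in\mathcal S$.

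*Step 1: the functions.* Apply Lemma 4 with $\bar s=1-1/r$. Take a grid $s_k=kh$ for $0\le k\le\bar k$, with $s_{\bar k}=\bar s$, and put $U_k=U(s_k)$. We use periods $p_k$ that divide $h$, and cluster widths $d_k$. Choose the parameters in the order
$$\iota,\ h,\ p_0,\ d_0,\ p_1,\ d_1,\ \dots,\ p_{\bar k-1},\ d_{\bar k-1},\ d_{\bar k},\ 1/\Lambda,\tag{16}$$
each sufficiently small given its predecessors. In this proof $r$ is fixed, and $o(1)$ denotes a quantity that these choices make uniformly as small as desired.

Let $e_{k,i}$, for $i\in\mathcal S$, be new orthonormal vectors orthogonal to $L^2(0,\infty)$. We work in the finite-dimensional span of these vectors and the points $P(s_k)$. Let $\Sigma$ be the simplex with vertices
$$v_{k,i}=P(s_k)+d_ke_{k,i}.$$
Its barycentric coordinates are $\langle\xi,e_{k,i}\rangle/d_k$. Define
$$\ell_i(\xi)=\sum_kU_k\frac{\langle\xi,e_{k,i}\rangle}{d_k},\qquad q_i=1+\ell_i+\frac\Lambda2\operatorname{dist}(\cdot,\Sigma)^2,$$
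with $\ell_i=0$ for $i\notin\mathcal S$. Let $G_0=\max_i\|\nabla\ell_i\|$ and $\mathcal X=\{\xi:\operatorname{dist}(\xi,\Sigma)\le G_0/\Lambda\}$.

Each $q_i$ is convex and $\Lambda$-smooth, and it is nonnegative once $\Lambda\ge G_0^2$. Outside $\mathcal X$, each $\nabla q_i$ has a positive inner product with $\nabla\operatorname{dist}(\cdot,\Sigma)$. Thus $\mathcal X$ is invariant when $\nu=0$, and it contains a minimizer $\xi^\circ$ of $\sum_i(\lambda_i/\omega_i)q_i$. Comparison with a vertex $v_{0,j}$ gives $q(\xi^\circ)\le n(N+1)\le 2nN$.

Until Step 5, take $\nu=0$. Let $\zeta_{l,i}(s)$ be the barycentric coordinates of the projection of $\xi(s)$ onto $\Sigma$. Since $\Lambda$ is chosen last, replacing $\xi$ by its projection costs only $o(1)$ below. For a reference path $\bar\xi$, put $J=\frac12\|\xi-\bar\xi\|^2$. Convexity gives
$$\dot J\le\sum_ib_i\big(q_i(\bar\xi)-q_i(\xi)\big)+\langle\dot{\bar\xi},\bar\xi-\xi\rangle.\tag{17}$$

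*Step 2: resetting.* Use $\pi=\pi^*$ for a time $\frac2\gamma\log r$, with $\bar\xi=v_{0,j}$ for some $j\in\mathcal S$. By (17),
$$\dot J\le-D\sum_{l,i}\zeta_{l,i}(U_l-1)+o(1).$$
Convexity of the squared norm gives $J\le\sum_{l,i}\zeta_{l,i}\psi(s_l,0)+o(1)$. By (13),
$$\psi(s,0)\le Ds\le D(U(s)-1)/\gamma.$$
Therefore $J\le D+o(1)$ and $\dot J\le-\gamma J+o(1)$. This step ends with $J\le D/r^2+o(1)$.

*Step 3: climbing.* Restart the clock and run for a time $\bar s$. Divide each stage $[s_k,s_{k+1}]$ into periods of length $p_k$. In each period, for each $j\in\mathcal S$, let $\pi$ be the $j$th unit vector for a fraction $\pi_j^*$ of the time. During that time, take
$$\bar\xi(s)=\frac{s_{k+1}-s}{h}v_{k,j}+\frac{s-s_k}{h}v_{k+1,j}.$$
Then $b_j=1$, and $b_i\ge1$ for every $i$. The first term of (17) equals
$$U(s)-\sum_{l,i}b_iU_l\zeta_{l,i}+o(1).$$
Between switches, $\bar\xi=P(s)+o(1)$ and $\dot{\bar\xi}=\dot P(s)+o(1)$. The second term of (17) therefore equals
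$$\sum_{l,i}\zeta_{l,i}\langle\dot P(s),P(s)-P(s_l)\rangle+o(1).$$

By (12), the inner product is at most $DU_l-U(s)+o(1)$ for $l<k$, and at most $U_l-U(s)+o(1)$ for $l>k$. The latter bound also holds for $l=k$, because $|s-s_k|\le h$. Adding the two terms gives
$$\dot J\le\sum_{l<k}\sum_{i\in\mathcal S}\big(D-b_i(s)\big)U_l\zeta_{l,i}(s)+o(1).\tag{18}$$

For $i\in\mathcal S$, the factor $D-b_i$ has mean zero over a period. While $b$ is constant, $\int\|\dot\xi\|^2$ equals the decrease of $\sum_ib_iq_i$. Also, $q\le N+r^\gamma+1$ on $\mathcal X$. Hence $\int\|\dot\xi\|^2=O(1)$ over one period, and $\xi$ moves by $O(\sqrt{p_k})$ in that period.

For $l<k$, the coordinate $\zeta_{l,i}$ thus varies by $O(\sqrt{p_k}/d_{k-1})$ in a period. The sum in (18) consequently has period average $O(\sqrt{p_k}/(hd_{k-1}))$, which is $o(1)$ by (16).

At a switch in stage $k$, including one at its start, $\bar\xi$ jumps only in the directions $e_{k,i}$ and $e_{k+1,i}$. Both $\xi$ and $\bar\xi$ are $O(d_k)$ in these directions, so $J$ changes by $O(d_k^2)$. There are at most $Nh/p_k$ switches in the stage. Their total effect over all stages is $O(\max_kd_k^2/p_k)=o(1)$.

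Let $S$ be the total duration of Steps 2 and 3. At time $S$, we have $J\le2D/r^2$, and $\bar\xi$ is a vertex $v$ of the last cluster.

*Step 4: holding.* Keep $\bar\xi=v$, and allow any weights in (15). For large $r$, (17) gives $\dot J\le2\bar Mq(v)\le4\bar Mr^\gamma$. For a further time $1/(64\bar Mr)$, we therefore have
$$\|\xi-v\|\le\tfrac12r^{(\gamma-1)/2}.$$
By (11), the vector $z=rB(\bar s)/D$ satisfies
$$\|z\|\le r^{(\gamma+1)/2},\qquad\langle z,B(s_l)-B(\bar s)\rangle=U_l-r^\gamma.$$
Consequently,
$$q(\xi)\ge\sum_{l,i}\zeta_{l,i}U_l-o(1)\ge r^\gamma-\|z\|\,\|\xi-v\|-o(1)\ge r^\gamma/3.$$

*Step 5: regularization.* Fix the parameters in (16), and translate the space so that $\xi^\circ=0$. This gives (a). Since $\mathcal X$ is convex and contains $0$, the term $-\nu\xi$ preserves invariance, which gives (b). Gradients of convex functions are monotone, so this term changes the trajectory by at most $\nu_0(S+1)\operatorname{diam}\mathcal X$. A small enough $\nu_0$ gives (c). ∎

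### B. The Cascade of Amplifiers

Lemma 5 gives no useful bound on the smoothness $\Lambda$. The following cascade pays for $\Lambda$ only once, while its gain multiplies at every level.

**Theorem 2** (The Lower Bound of the Final Loss): Fix $N$, the weights, the delay bounds and $\epsilon\in(0,\alpha)$. For all sufficiently large $\kappa$ and every $\phi>0$, there are losses in dimension $O_\epsilon(\log\kappa)$ that satisfy Assumptions 1 and 2 and have the following property. For every $w^0$ and every sufficiently small $\eta$, some periodic admissible schedule gives
$$\limsup_{T\to\infty}\,[f(w^T)-f(w^*)]\ge L\phi^2\kappa^{\alpha-\epsilon}.$$

*Proof:* Take the amplifier for a large $r$, and put $A=4nN$. Let $H$ be the convex $C^1$ function that vanishes on $(-\infty,A]$, equals $(v-A)^2/2$ on $[A,A+1]$, and has slope $1$ afterwards. Set
$$g=\frac{4(A+1)}{r^\gamma}\le1,\qquad\delta'=\frac\delta{N\bar M},\qquad G=\frac{\delta'}g,\qquad Q=128\bar MSr.$$
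For levels $k=1,\dots,K$, define speeds and loss scales by
$$\Omega_k=\frac{N\bar M\mu}{\nu_0}Q^{k-1},\qquad E_k=\frac{\Omega_K\vartheta^2\phi^2}{2(A+1)}G^{k-1},\qquad\text{where }\vartheta=\frac1{2nN\bar M}.$$

*Step 1: the losses.* Write $w=(u,x_1,\dots,x_K)$ with $u\in\mathbb R$, and put $\xi_k=x_k\sqrt{\Omega_k/E_k}$. Let $\phi_1=\phi$ and $\phi_i=0$ for $i\ge2$. Define $\chi_i(u)=\frac12\Omega_K(u-\phi_i)^2$ and
$$F_i(w)=\chi_i(u)+\sum_{k=1}^KE_kH\big(q_i(\xi_k)+I_{k,i}\big)+\frac\mu2\sum_{k=1}^K\|x_k\|^2.\tag{19}$$
The inputs are $I_{1,i}=\chi_i(u)/E_1$, and $I_{k,i}=g\,q(\xi_{k-1})$ for $k\ge2$. Let $f_i=F_i/\omega_i$. These functions are $\mu$-strongly convex, because $H$ is convex and nondecreasing, $\Omega_K\ge\mu$ and $\omega_i\le1$.

If $p\ge0$ is convex and $L'$-smooth, then $H(p)$ is $(2A+3)L'$-smooth. Indeed, $H',H''\le1$, and $H''$ is nonzero only where $\|\nabla p\|^2\le2L'(A+1)$. Apply this to each term of (19) and sum the geometric series. It follows that $f_i$ is $C_r\Omega_K$-smooth, where $C_r$ depends on the amplifier but not on $K$. Choose the largest $K$ with $C_r\Omega_K\le L$. Then Assumption 1 holds and $K=O(\log\kappa)$.

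The function $F_i$ is nonnegative and vanishes at $(\phi_i,0,\dots,0)$, so this point is $w_i^*$. Let
$$\mathcal W=\{w:\ \vartheta\phi\le u\le(1-\vartheta)\phi,\ \ \xi_k\in\mathcal X\text{ for all }k\}.$$
Write $H'_{k,i}$ for the derivative of $H$ at its argument in (19), and put $H'_{K+1,i}=0$. On $\mathcal W$ we have $I_{1,i}\ge A+1$, and hence $H'_{1,i}=1$.

Let $u^*$ be the average of the $\phi_i$ with weights $\lambda_i/\omega_i$. The point $(u^*,0,\dots,0)$ lies in $\mathcal W$, and $H'_{k,i}=0$ there for $k\ge2$. By Lemma 5(a), $\nabla f$ vanishes at this point. It is therefore $w^*$, and Assumption 2 holds.

*Step 2: the dynamics.* Consider (10) with entries $a_i\in[1/2,\bar M]$. In the time variable $\Omega_ks$, the vector $\xi_k$ follows (15) with
$$b_i=a_iH'_{k,i}+\delta'\sum_ja_jH'_{k+1,j}\le2\bar M,\qquad\nu=\frac{\mu\sum_ja_j}{\Omega_k}\le\nu_0.\tag{20}$$
On $\mathcal W$, we also have $\dot u=-2\Omega_K\sum_ia_i(u-\phi_i)$, which points inward at both ends of the interval for $u$. Together with Lemma 5(b), this shows that $\mathcal W$ is invariant.

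Start in $\mathcal W$ and run phases $k=1,\dots,K$, where phase $k$ lasts for a time $S/\Omega_k$. At time $s$ after the start of phase $k$, take $\pi=\pi(\Omega_ks)$ and
$$a=(1-\delta)M\pi+c_k\mathbf 1,\qquad c_k=\frac{\delta-\delta'(1-\delta)\sum_j(M\pi)_jH'_{k+1,j}}{1+\delta'\sum_jH'_{k+1,j}}.$$
The number $c_k$ lies in $[0,\delta]$ and is locally Lipschitz in $w$. Thus the flow is well defined, and $a\in\mathcal C$ has entries in $[1/2,\bar M]$. This choice compensates for the force from level $k+1$: whenever all $H'_{k,i}=1$, equation (20) gives exactly $b=M'\pi$.

We claim that $I_{k,i}\ge A+1$ for all $i$, from the start of phase $k$ to the end of phase $K$. This holds for $k=1$. Suppose that it holds for $k$, so that Lemma 5(c) applies to level $k$. All later phases together last at most
$$\frac{2S}{Q\Omega_k}=\frac1{64\bar Mr\,\Omega_k}.$$
Hence $q(\xi_k)\ge r^\gamma/4$ from the end of phase $k$ to the end of phase $K$. By the choice of $g$, the claim holds for $k+1$.

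Since $H(v)\ge v-A-1$, the endpoint $w^\dagger$ satisfies
$$\sum_iF_i(w^\dagger)\ge E_Kq(\xi_K)\ge E_K.$$

*Step 3: the exponent.* The choice of $K$ gives $\Omega_K\ge L/(C_rQ)$. For large $r$ we have $G>1$, and therefore
$$E_K\ge c_rL\phi^2\kappa^{\log G/\log Q},$$
where $c_r>0$ does not depend on $\kappa$. Since $G=\Theta(r^\gamma)$ and $r\le Q=O(r\log r)$, the exponent tends to $\gamma$ as $r\to\infty$. Moreover, $\gamma\to\alpha$ as $\delta\to0$. Choose $\delta$ and then $r$ so that the exponent exceeds $\alpha-\epsilon/2$. By (4), for all large $\kappa$,
$$f(w^\dagger)-f(w^*)\ge E_K-\tfrac12L\phi^2>L\phi^2\kappa^{\alpha-\epsilon}.$$

*Step 4: repetition.* The flow with $a=\mathbf 1$ contracts to an equilibrium, which lies in $\mathcal W$ by invariance. Run the phases from this equilibrium, and record the resulting weights as a fixed function of time. Choose a ball $\mathcal B$ around the endpoint $w^\dagger$ on which the error exceeds $L\phi^2\kappa^{\alpha-\epsilon}$.

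Precede the recorded weights by a sufficiently long interval with $a=\mathbf 1$. The resulting flow maps $\mathcal B\cup\{w^0\}$ into the concentric ball of half the radius. For small $\eta$, Lemma 3 gives a finite schedule that maps $\mathcal B\cup\{w^0\}$ into $\mathcal B$. This schedule resets all delays to zero, so it can be repeated forever. ∎

Theorems 1 and 2 together prove (3).

**The Influence of Delays When the Minimizers Agree:** The exponent in the transient term of (8) is also sharp.

**Corollary 1** (A Common Minimizer): For every $\epsilon\in(0,\alpha)$, every $R>0$ and all large $\kappa$, there are losses with $\phi=0$ and an initial model at distance $R$ from $w^*$ with the following property. For every small $\eta$, some admissible schedule gives
$$f(w^T)-f(w^*)\ge\mu R^2\kappa^{\alpha-\epsilon}\qquad\text{at some }T=\Theta_\epsilon\big(1/(\eta\mu)\big).$$

*Proof:* In (19), take $\chi_i(u)=\mu u^2/2$ for all clients, so that every minimizer is $0$. Start from $(R,0,\dots,0)$. The phases last between $S/\Omega_1$ and $2S/\Omega_1$ in total, and $|\dot u|\le2N\bar M\mu|u|$. Thus $u\ge Re^{-4S}$ throughout. Replace the loss scales by
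$$E_k=\frac{\mu R^2e^{-8S}}{2(A+1)}G^{k-1}.$$
Then $I_{1,i}\ge A+1$ throughout. The smoothness bound, the induction over phases and the exponent calculation are unchanged. Lemma 3 completes the proof. ∎

At the same iteration, (6) bounds the error of the running average by $O_\epsilon(\mu R^2)$.

### C. The Performance Comparison Between AUDG and PSURDG

Under Assumption 3, every gradient stored by PSURDG has bounded age. PSURDG is then an incremental aggregated gradient method. For smooth strongly convex losses and bounded ages, this method converges linearly to $w^*$ for all sufficiently small learning rates [13].

The worst-case floor is therefore zero for PSURDG, $O(L\phi^2)$ for the running average of AUDG, and $L\phi^2\kappa^{\alpha+o(1)}$ for the final model of AUDG. A server that cannot store one gradient per client can still remove the entire power of $\kappa$ by storing and delivering the running average.

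## VI. Examples

The values in this section are exact evaluations of (2).

If all clients have the same delay interval, with $m_i=m$, then $\pi^\top M\pi=m^2-(m^2-1)\|\pi\|^2$. The uniform vector is optimal, and
$$\alpha=\frac{(N-1)(\bar\tau-\underline\tau)}{(N-1)(\bar\tau-\underline\tau)+2N(1+\underline\tau)}.$$

If only the delay of client 1 fluctuates, then $\pi^\top M\pi=1+2(m_1-1)\pi_1(1-\pi_1)$. In this case $\alpha=(m_1-1)/(m_1+3)$ for every $N\ge2$.

**Table II: The Amplification Exponent for Several Delay Settings**

| $N$ | Delay intervals | $\Delta$ | $\alpha$ |
|---|---|---|---|
| 2 | Both in $[0,1]$ | $3/2$ | $1/5$ |
| 4 | All in $[0,1]$ | $7/4$ | $3/11$ |
| 4 | One in $[0,8]$, the others constant | $2$ | $1/3$ |
| 4 | All in $[0,8]$ | $7$ | $3/4$ |
| 4 | All in $[7,8]$ | $35/32$ | $3/67$ |

Every gradient in the last row is staler than every gradient in the second row. Nevertheless, the last row has a polynomially smaller floor as $\kappa$ grows. Hao et al. [1] observed that a shorter delay need not improve training. For the worst-case floor of the final model, the exponent depends on the delays only through the ratios $(1+\bar\tau_i)/(1+\underline\tau_i)$.

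## VII. Conclusion

Bounded fluctuations in delay can amplify data heterogeneity in the final model of AUDG by $\kappa^{\alpha+o(1)}$, where $\alpha$ is given by (2). Reducing the learning rate does not remove this amplification, while averaging the models or reusing the gradients does.

The lower bound is a worst-case asymptotic statement. It uses designed losses and schedules, and we have not quantified how large $\kappa$ or how small $\eta$ must be. It remains open whether the factor $\kappa^{o(1)}$ can be removed, and whether quadratic losses have a smaller exponent.
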